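# The Optimal Relation Between Reinforcement Learning Regret and Binary Classification Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and Zadrozny bound the regret of a policy in an arbitrary decision process by a sum of square roots of binary classification regrets, weighted by a sum over actions. We determine the best possible bound of this kind. If each binary example is built from $m$ of their cost vectors, a polynomial time reduction has policy regret at most $\sum_t\Psi_m(\epsilon_t)$, up to any prescribed tolerance. Here $\epsilon_t$ is the binary regret at step $t$, and $\Psi_m$ is an explicit function that does not depend on the number of actions or observations. It satisfies $\Psi_1(\epsilon)=2\epsilon$, is of order $\epsilon/\sqrt m$ for small $\epsilon$, and tends to zero with $m$ for every $\epsilon<1/2$.

A lower bound shows that $\Psi_m$ is exactly optimal among action-independent bounds, for every $m$ and $\epsilon$. We also give a version that uses ordinary episodes and has no access to an optimal policy.

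## 1. Introduction

**Motivation.** A reduction from reinforcement learning to classification guarantees a good policy whenever certain prediction problems are solved well. Its usefulness depends on how well they must be solved.

Consider a process with horizon $T$ and $k$ actions, with action costs scaled to $[0,1]$. Theorem 2.4 of Langford and Zadrozny (2005) bounds the policy regret by

$$\rho(D,\pi)\le 4\sum_{t=1}^T\sqrt{\epsilon_t Z_t},\tag{1}$$

where $Z_t\le k$ is the sum over actions of the regret of taking that action at step $t$. The theorem needs no assumption on the dynamics. In the worst case, however, it requires a binary regret of order $1/(kT^2)$ to guarantee constant policy regret.

**A Different Prediction Problem.** Rather than ask a classifier which action is best, we maintain a model of the action costs and ask the classifier to criticize it. The classifier sees $m$ real examples and $m$ examples from the model, and must say which group is real. If it beats guessing, we use it to improve the model. If it does not, its regret limits how wrong the model can be.

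That limit is described by a contest between two coins. Let $X\sim\mathrm{Bin}(m,q)$ and $Y\sim\mathrm{Bin}(m,p)$ be independent, and define

$$W_m(q,p)=\Pr(X>Y)+\tfrac12\Pr(X=Y),$$

$$\Psi_m(\epsilon,p)=\max\{q-p:\ p\le q\le1,\ W_m(q,p)\le\tfrac12+\epsilon\},\qquad \Psi_m(\epsilon)=\sup_p\Psi_m(\epsilon,p).$$

Thus $\Psi_m(\epsilon)$ is the largest gap between two coins for which the more biased coin wins an $m$-toss contest with probability at most $\frac12+\epsilon$.

**Results.** In section 2 we prove that, up to an arbitrarily small tolerance,

$$\rho(D,\pi)\le\sum_{t=1}^T\Psi_m(\epsilon_t,p_t),$$

where $p_t$ is the expected cost of the optimal action at step $t$. We then prove a matching lower bound. With $\Phi$ denoting the standard normal distribution function, the guarantees compare as follows.

| Reduction | Bound on policy regret |
|---|---|
| Langford and Zadrozny (2005) | $4\sum_t\sqrt{\epsilon_tZ_t}$ |
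| The same, using filter trees (Beygelzimer et al., 2009) | $\frac k2\sum_t\epsilon_t$ |
| This paper, $m=1$ | $2\sum_t\epsilon_t$ |
| This paper, odd $m$ | $\frac1{\sqrt m}\sum_t\Phi^{-1}(\frac12+\epsilon_t)$ |

In each row, $\epsilon_t$ is measured on the problems that the reduction in that row creates. The last row has two consequences.

1. If every $\epsilon_t\le\frac14$ and $m\ge T^2$, the policy regret is at most $2.7$ times the *average* binary regret. Neither the horizon nor the number of actions appears.
2. The binary regret need not be small. Any fixed bound below $\frac12$ gives an arbitrarily good policy in polynomial time, even with noisy costs. Random guessing has regret at most $\frac12$, so this threshold cannot be raised.

Section 3 treats the case where only ordinary episodes are available.

### 1.1. Past Work

Bound (1) combines a decomposition of policy regret, which we reuse, with the SECOC reduction (Langford & Beygelzimer, 2005). Searn (Daumé et al., 2009), AggreVaTe (Ross & Bagnell, 2014) and LOLS (Chang et al., 2015) change how the cost-sensitive problems are generated. They still need a second reduction to reach binary classification.

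The best published reduction we know for that purpose is the filter tree, with regret ratio $k/2$ (Beygelzimer et al., 2009, Theorem 4). For ordinary multiclass labels, the same paper achieves a constant ratio and proves a lower bound of 2 for large $k$. When only one action's cost is observed, the offset tree has ratio $k-1$ (Beygelzimer & Langford, 2009). These reductions all build each binary example from a single source example.

Boosting (Schapire, 1990) would suffice if the optimal action were given as a noiseless label, but a noisy cost vector does not identify that action. In agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010), an additive regret of the base learner remains in the final guarantee. Brukhim et al. (2022) boost policies under a multiplicative weak learning condition and bounded distribution mismatch. Amortila et al. (2024) and Rohatgi and Foster (2025) study exploration with supervised learning oracles under structural assumptions.

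Several of our tools are borrowed. Showing a discriminator many samples at once is the packing idea of Lin et al. (2018). Turning a distinguisher into a next-bit predictor is the hybrid argument of Yao (1982), applied to model fitting by Alvarez-Melis et al. (2022). Updating a model until no distinguisher is found follows Trevisan et al. (2009) and Dwork et al. (2021). Our two stopping conditions parallel the hypothesis and decision indistinguishability of Gopalan et al. (2023). The contribution here is the resulting reduction, its regret function, and the proof that this function is optimal.

## 2. An Optimal Reduction of Reinforcement Learning to Classification

### 2.1. Definitions

**Definition 2.1** *(Decision Process)* A decision process $D$ specifies the law of the next observation and reward given the entire past and the current action. There are $k\ge2$ actions and $T$ steps. The regret $\rho(D,\pi)$ is the expected total reward of an optimal policy $\pi^*$ minus that of $\pi$.

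Observations may lie in any measurable space, and policies may be randomized. Let $x_t$ be the history when the $t$-th action is chosen. Let $Q_t^*(x,a)$ be the expected remaining reward from taking $a$ and then following $\pi^*$.

**Definition 2.2** *(Cost Vector)* A cost vector at history $x$ is a random $c\in[0,1]^k$ such that, for all actions $a,a'$,

$$E[c_a-c_{a'}\mid x]=Q_t^*(x,a')-Q_t^*(x,a).$$

This is the information used for (1). Costs in $[0,R]$ multiply our bounds by $R$. A reduction can generate histories with policies of its choice, and can request one cost vector at each history it visits. In this section it has no other access to $D$.

**Definition 2.3** *(Binary Problem)* A binary problem of *width* $m$ is a randomized procedure that generates histories, requests at most $m$ fresh cost vectors, and then either rejects or outputs a feature with a label in $\{-1,1\}$. A *learner* receives a problem and returns a classifier. The classifier's *regret* is its error rate on accepted examples minus the smallest error rate of any classifier.

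A problem may depend on earlier classifiers and earlier data. Rejection accounts for importance weights, as in Zadrozny et al. (2003). SECOC and the filter tree have width 1. In running times, drawing a history or cost vector, calling the learner, and evaluating a classifier each count as one operation.

### 2.2. The Reduction

**Preparation.** We construct the decision rules $\pi_1,\dots,\pi_T$ in order. At step $t$, let $P$ be the law of $(x,c)$, where $x$ is reached using the rules already built. Round each coordinate of $c$ at random to a bit with the same mean. We may then assume $c\in\{0,1\}^k$.

A *prefix* is a tuple $z=(x,c_1,\dots,c_{i-1})$. Expectations over $z$ use $(x,c)\sim P$ and an independent uniform $i\in\{1,\dots,k\}$. Write $\theta^*(z)=E[c_i\mid z]$.

A *model* is a function $\theta$ from prefixes to $[0,1]$. It defines a law $M$ on $(x,c)$: draw a real history $x$, then generate the bits in order using the probabilities $\theta$. Sampling from $M$ needs no cost vector.

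The model also defines a rule $\pi_\theta$. At $x$, it draws $n=\lceil\delta^{-2}\ln k\rceil$ vectors from the model and chooses the action with the smallest average cost. The expected largest downward deviation of these $k$ averages is at most $\sqrt{\ln k/(2n)}$. Hence, for all $x$ and $a$,

$$E_M[c_{\pi_\theta(x)}\mid x]\le E_M[c_a\mid x]+\delta.\tag{2}$$

The *swap problem* for $\theta$ draws $R\sim P^m$ and $F\sim M^m$ independently. With equal probability, it outputs the feature $(R,F)$ with label $1$ or the feature $(F,R)$ with label $-1$.

**Algorithm.** The parameters are $m$ and $0<\delta<\gamma\le\frac12$. Put $\beta=\delta/(8mk)$, start from $\theta\equiv\frac12$, and repeat the following.

1. Give the swap problem to the learner and obtain a classifier $f$.
2. Estimate both $\mathrm{accuracy}(f)-\frac12$ and $E_Pc_{\pi_\theta(x)}-E_Mc_{\pi_\theta(x)}$ to within $\delta/4$. If both estimates are at most $3\delta/4$, return $\pi_t=\pi_\theta$.
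3. Otherwise, find a function $u$ from prefixes to $\{-1,1\}$ with $E[u(\theta^*-\theta)]\ge\beta$, using Lemma 2.4.
4. Find a combination of classifiers $v$, with values in $[-1,1]$, such that $E|u-v|\le\beta/2$, using Lemma 2.5.
5. Replace $\theta$ by $\theta+\frac\beta2v$, clipped to $[0,1]$.

**Discussion.** Step 4 keeps the computation polynomial. Evaluating $u$ requires sampling from the current model, so adding $u$ directly would multiply the model's evaluation time in every round. The function $v$ calls only classifiers.

### 2.3. Analysis

Every estimate below is an average of bounded independent variables and has inverse polynomial accuracy. "With high probability" means that the failure probability can be made any $\xi>0$ at a cost polynomial in $\ln(1/\xi)$. Loops are cut off at the bounds proved for them.

We use one elementary fact twice. Suppose $\phi$ and $\phi^*$ take values in an interval, $|v|\le1$, and $E[v(\phi^*-\phi)]\ge h>0$. Let $\phi'$ be $\phi+hv$ clipped to that interval. Clipping does not increase the distance to $\phi^*$, so expanding the square gives

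$$E(\phi'-\phi^*)^2\le E(\phi-\phi^*)^2-h^2.\tag{3}$$

**Lemma 2.4** *(Finding a Correction)* If the estimates in step 2 are accurate and the algorithm does not stop, then step 3 can be carried out in polynomial time with high probability.

**Proof.** One of the two estimated quantities is at least $\delta/2$. We first construct a randomized test $g(x,c)\in\{0,1\}$ with

$$E_Pg-E_Mg\ge\frac{\delta}{2m}.\tag{4}$$

If the second quantity is at least $\delta/2$, take $g=c_{\pi_\theta(x)}$.

Otherwise $\Pr(f(R,F)=1)-\Pr(f(F,R)=1)\ge\delta$. For $0\le j\le 2m$, let $H_j$ have independent slots, the first $j$ distributed as in $(R,F)$ and the rest as in $(F,R)$. The test draws $j$ uniformly from $\{1,\dots,2m\}$, places its input in slot $j$, and fills the other slots as in $H_j$. It outputs $\mathbf 1[f=1]$ if $j\le m$ and $\mathbf 1[f=-1]$ if $j>m$. In both cases, conditionally on $j$,

$$E_Pg-E_Mg=\Pr(f(H_j)=1)-\Pr(f(H_{j-1})=1).$$

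Averaging over $j$ telescopes and gives (4).

Next let $G(z,b)$ be the expected value of $g$ when the prefix $z$ is extended by the bit $b$ and then completed by the model. Compare a vector whose first $i$ bits are real with one whose first $i-1$ bits are real, both completed by the model. Their expected test values differ by

$$E\big[(\theta^*(z)-\theta(z))(G(z,1)-G(z,0))\mid i\big].$$

The sum of these differences over $i$ is $E_Pg-E_Mg$. Therefore

$$E\big[(\theta^*(z)-\theta(z))(G(z,1)-G(z,0))\big]\ge\frac{\delta}{2mk}=4\beta.$$

Define $u_\omega(z)$ by running $g$ on a completion of $(z,1)$ and on a completion of $(z,0)$, and subtracting. Replace a zero result by a fair random sign. The seed $\omega$ contains all the randomness used, including the examples that fill the other slots. For fixed $\omega$, the function $u_\omega$ is deterministic, and $E_\omega u_\omega(z)=G(z,1)-G(z,0)$.

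The correlation $E[u_\omega(\theta^*-\theta)]$ is at most 1, and its mean over $\omega$ is at least $4\beta$. It is therefore at least $3\beta$ with probability at least $\beta$. It equals $E[u_\omega(z)(c_i-\theta(z))]$, so it can be estimated from fresh examples. Draw seeds, estimate each correlation to within $\beta$, and keep the first seed whose estimate is at least $2\beta$. With high probability, polynomially many trials suffice and the chosen seed has correlation at least $\beta$. ∎

**Lemma 2.5** *(Compiling a Correction)* If the learner always has regret at most $\frac12-\gamma$, then with high probability step 4 can be carried out using at most $4/(\gamma\beta)^2$ problems. Each has width 1 and acceptance probability at least $\beta/8$.

**Proof.** This is a form of boosting by filtering. Start from $v\equiv0$. Estimate $E|u-v|$ to within $\beta/8$, and stop if the estimate is at most $3\beta/8$. On stopping, $E|u-v|\le\beta/2$.

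Otherwise $E|u-v|\ge\beta/4$. Submit the problem that draws a prefix $z$, accepts it with probability $|u(z)-v(z)|/2$, and labels it $u(z)$. The label is a function of the feature, so the returned classifier $f'$ has error at most $\frac12-\gamma$. Since $u-v=u|u-v|$,

$$E[f'(u-v)]\ge2\gamma E|u-v|\ge\gamma\beta/2.$$

Replace $v$ by $v+(\gamma\beta/2)f'$, clipped to $[-1,1]$, and repeat. Initially $E(u-v)^2=1$, so (3) bounds the number of repetitions. ∎

**Lemma 2.6** *(One Step)* Suppose the learner always has regret at most $\frac12-\gamma$. With high probability the algorithm stops in time polynomial in $k,m,1/\gamma,1/\delta$, and its final model has the following properties, where $\epsilon$ is the regret of the last swap classifier.

(a) $E_Pc_{\pi_\theta(x)}\le E_Mc_{\pi_\theta(x)}+\delta$.

(b) For every possibly randomized test $g(x,c)\in[0,1]$, let $q$ be the larger and $p$ the smaller of $E_Pg$ and $E_Mg$. Then $W_m(q,p)\le\frac12+\epsilon+\delta$.

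**Proof.** In step 5 we have $E[v(\theta^*-\theta)]\ge\beta-E|u-v|\ge\beta/2$. By (3), each update lowers $E(\theta-\theta^*)^2$ by at least $\beta^2/4$. This quantity is initially at most $\frac14$, so there are at most $\beta^{-2}$ updates. The model is thus evaluated by additions and clippings of $O(\gamma^{-2}\beta^{-4})$ classifier outputs. Every other operation makes polynomially many calls to the model, which proves the time bound.

The stopping rule gives (a), and shows that the last swap classifier has accuracy at most $\frac12+\delta$. By the definition of regret, no classifier for that problem has accuracy above $\frac12+\epsilon+\delta$. The same then holds for randomized classifiers.

Now apply $g$ independently to all $2m$ slots, round each result at random to a bit, and total the bits in each group. Assign the group with the larger total to the law with the larger mean, breaking ties fairly. This classifier has accuracy $W_m(q,p)$, which proves (b). ∎

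Part (b) covers tests that the algorithm cannot compute. The main theorem applies it to the cost of the unknown optimal action.

**Theorem 2.7** *(Policy Regret from Binary Regret)* Let $m\ge1$ and $0<\delta<\gamma\le\frac12$. For every decision process $D$ and every learner with regret at most $\frac12-\gamma$, the reduction uses problems of width at most $m$ and runs in time polynomial in $T,k,m,1/\gamma,1/\delta$. With probability at least $1-\delta$, its policy satisfies

$$\rho(D,\pi)\le\sum_{t=1}^T\big[\Psi_m(\epsilon_t+\delta,\,p_t)+2\delta\big].$$

Here $\epsilon_t$ is the regret of the last swap classifier at step $t$, and $p_t=E\min_aE[c_a\mid x_t]$, with $x_t$ generated by $\pi$.

**Proof.** Run each step with failure probability at most $\delta/T$. Fix $t$, and let $a^*(x)$ maximize $Q_t^*(x,\cdot)$. Then $E_Pc_{a^*(x)}=p_t$. Put $q=E_Mc_{a^*(x)}$. By Lemma 2.6(a) and (2),

$$E_Pc_{\pi_t(x)}\le E_Mc_{\pi_t(x)}+\delta\le q+2\delta.$$

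If $q\ge p_t$, then Lemma 2.6(b) with $g=c_{a^*(x)}$ gives $q-p_t\le\Psi_m(\epsilon_t+\delta,p_t)$. If $q<p_t$, this inequality is immediate. Definition 2.2 now gives

$$\rho_t:=E\big[\max_aQ_t^*(x_t,a)-Q_t^*(x_t,a_t)\big]=E_Pc_{\pi_t(x)}-p_t\le\Psi_m(\epsilon_t+\delta,p_t)+2\delta.$$

Finally, $\rho(D,\pi)=\sum_t\rho_t$, which is Lemma 2.3 of Langford and Zadrozny (2005). To check it for randomized policies, substitute

$$E\,Q_t^*(x_t,a_t)=E\big[r_t+\max_aQ_{t+1}^*(x_{t+1},a)\big],\qquad Q^*_{T+1}=0,$$

and telescope. ∎

The following estimates, proved in the Appendix, make the bound explicit.

**Proposition 2.8** *(The Regret Function)* Let $0\le\epsilon<\frac12$, $z_\epsilon=\Phi^{-1}(\frac12+\epsilon)$ and $L_\epsilon=\ln\frac1{1-2\epsilon}$. The function $\Psi_m(\epsilon,p)$ is continuous in $\epsilon$ and nonincreasing in $m$. Moreover:

1. $\Psi_1(\epsilon)=2\epsilon$, and $\Psi_m(\epsilon,0)=1-(1-2\epsilon)^{1/m}$.
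2. For odd $m$, $\Psi_m(\epsilon)\le z_\epsilon/\sqrt m$. This is at most $2.7\epsilon/\sqrt m$ when $\epsilon\le\frac14$.
3. If $q\ge p$ and $W_m(q,p)\le\frac12+\epsilon$, then $\sqrt q-\sqrt p\le\sqrt{L_\epsilon/m}$.
4. For fixed $0<p<1$, $\sqrt m\,\Psi_m(\epsilon,p)\to z_\epsilon\sqrt{2p(1-p)}$ as $m\to\infty$.

The theorem also retains the benefit of small advantages in (1). Every rule has $\rho_t\le Z_t$, so already at $m=1$,

$$\rho_t\le\min\{2\epsilon_t+4\delta,\ Z_t\}\le\sqrt{(2\epsilon_t+4\delta)Z_t}.$$

### 2.4. Optimality

A reduction has *budget* $B$ if it submits at most $B$ problems, draws at most $B$ observations for its own use, and draws at most $B$ observations in each attempt to make an example. A problem is *admissible* if it accepts with probability at least $1/B$. The learner owes a guarantee only on admissible problems.

The budget may depend arbitrarily on $T$, $k$, $m$ and the accuracy parameters, but not on the observation space. Computation and adaptivity are unrestricted. Our reduction has a polynomial budget, and by Lemma 2.5 its analysis uses only admissible problems.

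**Theorem 2.9** *(Matching Lower Bound)* Fix $T$, $m$, $0<\epsilon<\frac12$, $0\le p<1$ and $\delta>0$. There is a number of actions $k$ with the following property. For every reduction of width $m$ and finite budget, there are a process $D$ with every $p_t=p$, and a learner with regret at most $\epsilon$ on every admissible problem, such that

$$E\,\rho(D,\pi)\ge T\,\Psi_m(\epsilon,p)-\delta.$$

For every $k\ge2$, the same statement holds with the bound $T\epsilon/\sqrt{2m}-\delta$ if $p_t$ is not prescribed.

**Proof.** *The process.* The function $W_m(q,p)$ is strictly increasing in $q$. Choose a rational $q>p$ just below $p+\Psi_m(\epsilon,p)$, so that $q<1$ and $W_m(q,p)<\frac12+\epsilon$. Choose a large $J$ for which $qJ$ is an integer. The actions are the subsets of $\{1,\dots,J\}$ of size $qJ$.

We fix $J$ first, which fixes $k$ and $B$, and then let an integer $N$ grow. Terms written $o(1)$ vanish as $N\to\infty$, uniformly over problems within the budget.

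At each step, the observation $o_t$ is drawn independently and uniformly from $\{1,\dots,N\}$. Each observation $o$ has a secret action $s(o)$. Given $o_t$, a hidden value $y_t\in\{1,\dots,J\}$ is drawn with probabilities $\lambda_s(o_t,y)/J$, where

$$\lambda_s(o,y)=\begin{cases}p/q&\text{if }y\in s(o),\\(1-p)/(1-q)&\text{otherwise.}\end{cases}$$

The cost vector is $c_a=\mathbf 1[y_t\in a]$. The only reward is $\sum_t\mathbf 1[y_t\notin a_t]$, paid after the last action. These costs are exactly the reward differences between rollouts that share the hidden randomness.

The action $s(o_t)$ consists of the least likely hidden values. It is therefore optimal, and its expected cost is $p$. We draw the secrets independently and uniformly. Then $E_s\lambda_s(o,y)=1$, so an action chosen independently of $s(o_t)$ has expected cost $q$.

*The learner.* Let $D_0$ be the process in which the hidden values are uniform. The *blind* learner returns a classifier $f_0$ that is optimal for the submitted problem when it is run in $D_0$.

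With this learner, the reduction's run depends on $s$ only at the at most $B$ observations that it draws for its own use. Call these observations *exposed*, and condition on the run and on their secrets. The other secrets remain independent and uniform. The expected policy regret is therefore at least

$$T(q-p)(1-B/N).\tag{5}$$

We show that, with probability $1-o(1)$, the blind learner has regret at most $\epsilon$ on all the admissible problems submitted.

*Its expected regret.* Fix a problem. By adding unused requests and enlarging $B$, assume that it requests exactly $m$ cost vectors. Let $\omega$ be the record of one attempt, with requested pairs $(o_i,y_i)$ for $i\le m$. The law $\Pr_s$ of this record has density

$$\Lambda_s(\omega)=\prod_{i=1}^m\lambda_s(o_i,y_i)$$

with respect to its law $\Pr_0$ in $D_0$. This density is bounded by a constant depending only on $m,p,q$.

Call $\omega$ *typical* if its $m$ observations are distinct and unexposed. Atypical records have probability $o(1)$, and typical records satisfy $E_s\Lambda_s(\omega)=1$. Hence the acceptance probabilities $w(s)$ and $w_0$ in the two processes satisfy $E_sw(s)=w_0+o(1)$.

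The regret of $f_0$ is $r(s)/w(s)$, where

$$r(s)=\sum_\varphi\big(\Pr\nolimits_s(\varphi,\ f_0\text{ wrong})-\Pr\nolimits_s(\varphi,\ f_0\text{ right})\big)_+.$$

The sum is over accepted features $\varphi$, and is read as an integral for continuous features. Put $\alpha_\varphi=\Pr_0(\varphi,\ f_0\text{ wrong})$. Optimality in $D_0$ gives $\alpha_\varphi\le\Pr_0(\varphi,\ f_0\text{ right})$, and so $\sum_\varphi\alpha_\varphi\le w_0/2$.

Given $\varphi$, draw $\omega$ and $\omega'$ from $\Pr_0$ conditioned on that feature and on $f_0$ being wrong and right, respectively. Lowering the weight of the subtracted term to $\alpha_\varphi$ and applying Jensen's inequality gives

$$r(s)\le\sum_\varphi\alpha_\varphi\,E_{\omega,\omega'\mid\varphi}\big(\Lambda_s(\omega)-\Lambda_s(\omega')\big)_+.\tag{6}$$

Both marginals of this measure on pairs are dominated by $\Pr_0$. Pairs containing an atypical record therefore contribute $o(1)$.

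Fix two typical records and average over $s$. Their factors are related in three ways.

- A pair $(o,y)$ present in both records gives a common factor. It has mean 1 and is independent of all the other factors, so it can be removed.
- An observation present in both records with different hidden values gives two membership indicators. Their joint law is within $O(1/J)$ in total variation of two independent $\mathrm{Ber}(q)$ bits.
- An observation present in only one record gives one independent $\mathrm{Ber}(q)$ indicator.

Let $\Lambda_j$ and $\Lambda'_j$ be independent copies of the likelihood ratio of $\mathrm{Ber}(p)^j$ to $\mathrm{Ber}(q)^j$, evaluated on samples from the latter. For some $j\le m$ we obtain

$$E_s\big(\Lambda_s(\omega)-\Lambda_s(\omega')\big)_+\le E(\Lambda_j-\Lambda_j')_++O(1/J),\tag{7}$$

with a constant depending only on $m,p,q$.

The difference $\Lambda_j-\Lambda_j'$ is a martingale in $j$, so the expectation on the right is largest at $j=m$. There it equals the total variation distance between $\mathrm{Ber}(p)^m\otimes\mathrm{Ber}(q)^m$ and $\mathrm{Ber}(q)^m\otimes\mathrm{Ber}(p)^m$. By (8) in the Appendix, this distance is $2W_m(q,p)-1$. Thus

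$$E_sr(s)\le w_0\big(W_m(q,p)-\tfrac12+O(1/J)\big)+o(1).$$

Choose $J$ so that the term in parentheses is at most $\epsilon-\kappa$ for some $\kappa\in(0,\epsilon)$. Then $E_s[r(s)-(\epsilon-\kappa)w(s)]\le o(1)$.

*Concentration.* Changing one secret affects an attempt only if the corresponding observation occurs, which has probability at most $B/N$. It therefore changes $r-(\epsilon-\kappa)w$ by at most $3B/N$. McDiarmid's inequality gives

$$r(s)-(\epsilon-\kappa)w(s)\le\kappa/B$$

with probability $1-o(1)$. If the problem is admissible, then $w(s)\ge1/B$, and this implies $r(s)/w(s)\le\epsilon$. A union bound covers all $B$ problems.

Now modify the learner to return a truly optimal classifier whenever the blind answer would have regret above $\epsilon$ on an admissible problem. This learner meets the guarantee, and it changes the run with probability $o(1)$. By (5), the expected policy regret is at least $T(q-p)-o(1)$. Some fixed $s$ attains this average, which proves the first claim.

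*Two actions.* Take $J=2$, $q=\frac12$ and $p=\frac12-\Delta$, with $\Delta$ just below $\epsilon/\sqrt{2m}$. In place of (7), use $(\Lambda-\Lambda')_+\le(\Lambda-1)_++(1-\Lambda')_+$. For typical records, the right side has expectation

$$2\,\mathrm{TV}\big(\mathrm{Ber}(p)^m,\mathrm{Ber}(\tfrac12)^m\big)\le2\sqrt{2m}\,\Delta<2\epsilon.$$

Here we used Pinsker's inequality and $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\frac12))\le4\Delta^2$. The rest of the proof is unchanged. Duplicating actions gives every $k\ge2$. ∎

Letting the tolerances vanish, Theorems 2.7 and 2.9 identify $T\Psi_m(\epsilon,p)$ as the exact optimal guarantee that holds for all numbers of actions.

## 3. Obtaining Training Examples Without an Optimal Policy

Cost vectors require rollouts of $\pi^*$ for every action. Lemma 2.6, however, applies to any distribution of vectors. We can therefore combine it with the last-to-first ordering of Bagnell et al. (2004), which uses only ordinary episodes.

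Assume that rewards are nonnegative and sum to at most 1. Let $x_t$ be the history or, in a Markov process, the current state. Take $\pi^*$ to be a deterministic function of $t$ and $x_t$. Fix a baseline policy $\pi^0$, and let $w_t\le K_t$ be the density of the law of $x_t$ under $\pi^*$ relative to its law under $\pi^0$. The algorithm knows neither $w_t$ nor $K_t$.

Build $\pi_T,\dots,\pi_1$ in that order with the algorithm of section 2.2. To make an example for step $t$, follow $\pi^0$ to $x_t$, take a uniform action $A$, and finish with the rules already built. Set

$$c_a=\mathbf 1[a=A]\Big(1-\sum_{t'\ge t}r_{t'}\Big).$$

**Corollary 3.1** *(Ordinary Episodes)* Under the learner hypothesis of Theorem 2.7, this reduction runs in polynomial time and uses at most $2m$ episodes per attempted example. With probability at least $1-\delta$,

$$\rho(D,\pi)\le5\sum_{t=1}^T\sqrt{\frac{kK_tL_{\epsilon_t+\delta}}m}+Tk\delta.$$

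**Proof.** Let $Q_t$ be the action value when the learned rules are followed after step $t$. Then $E_P[c_a\mid x]=(1-Q_t(x,a))/k$. Telescoping along the trajectory of $\pi^*$ gives $\rho(D,\pi)=\sum_td_t$, where

$$d_t=E_{x\sim\pi^*}\big[Q_t(x,\pi^*(x))-Q_t(x,\pi_t(x))\big]\le1.$$

Define the tests $g=w_t(x)c_{\pi_t(x)}/K_t$ and $g^*=w_t(x)c_{\pi^*(x)}/K_t$. Then $d_t=kK_t(E_Pg-E_Pg^*)$, and each test has mean at most $1/(kK_t)$ under $P$.

Put $\sigma=\sqrt{L_{\epsilon_t+\delta}/m}$. By Lemma 2.6(b) and Proposition 2.8(3), the means of each test under $P$ and $M$ differ by at most $2\sigma/\sqrt{kK_t}+\sigma^2$. Also, (2) gives $E_Mg\le E_Mg^*+\delta/K_t$. With $b=\sigma\sqrt{kK_t}$, it follows that

$$d_t\le4b+2b^2+k\delta.$$

If $b\le\frac12$, this is at most $5b+k\delta$. Otherwise $d_t\le1\le5b$. ∎

Poor coverage and large binary regret can thus both be offset by increasing the width. For an arbitrary process, the uniform baseline has $K_t\le k^{t-1}$, so the corollary always applies. It guarantees small regret at polynomial width when the baseline has polynomial $K_t$.

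## 4. Discussion

The square root and the sum over actions in (1) can both be removed. What remains is an exact tradeoff among policy regret, binary regret, and the number of cost vectors in one binary example. At width 1 the optimal ratio per step is 2. At larger widths it tends to zero, so a learner's regret places no floor on policy regret as long as it stays a fixed distance below $\frac12$.

Like (1), these results concern regret relative to the best of all classifiers. They do not show that a particular learning algorithm achieves a given regret, and wider examples may be harder to classify in practice. The reduction also makes many more learner calls than the filter tree, and it has an additive tolerance that the filter tree does not need.

For a fixed number of actions and $\epsilon\le\frac14$, our bounds determine the optimal worst-case regret within a universal constant factor. Its exact value for each $k$ remains open.

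## References

Alvarez-Melis, D., Garg, V., & Kalai, A. (2022). Are GANs overkill for NLP? *NeurIPS*.

Amortila, P., Foster, D., & Krishnamurthy, A. (2024). Scalable online exploration via coverability. *ICML*. arXiv:2403.06571.

Bagnell, J. A., Kakade, S., Ng, A., & Schneider, J. (2004). Policy search by dynamic programming. *NIPS 16*.

Beygelzimer, A., & Langford, J. (2009). The offset tree for learning with partial labels. *KDD*.

Beygelzimer, A., Langford, J., & Ravikumar, P. (2009). Error-correcting tournaments. *ALT*. arXiv:0902.3176.

Brukhim, N., Hazan, E., & Singh, K. (2022). A boosting approach to reinforcement learning. *NeurIPS*. arXiv:2108.09767.

Chang, K.-W., Krishnamurthy, A., Agarwal, A., Daumé III, H., & Langford, J. (2015). Learning to search better than your teacher. *ICML*.

Daumé III, H., Langford, J., & Marcu, D. (2009). Search-based structured prediction. *Machine Learning*, 75.

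Dwork, C., Kim, M., Reingold, O., Rothblum, G., & Yona, G. (2021). Outcome indistinguishability. *STOC*.

Feldman, V. (2010). Distribution-specific agnostic boosting. *Innovations in Computer Science*.

Gopalan, P., Hu, L., Kim, M., Reingold, O., & Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Kalai, A., & Kanade, V. (2009). Potential-based agnostic boosting. *NIPS*.

Langford, J., & Beygelzimer, A. (2005). Sensitive error correcting output codes. *COLT*.

Langford, J., & Zadrozny, B. (2005). Relating reinforcement learning performance to classification performance. *ICML*.

Lin, Z., Khetan, A., Fanti, G., & Oh, S. (2018). PacGAN: The power of two samples in generative adversarial networks. *NeurIPS*.

Rohatgi, D., & Foster, D. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

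Ross, S., & Bagnell, J. A. (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Schapire, R. (1990). The strength of weak learnability. *Machine Learning*, 5.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Yao, A. (1982). Theory and applications of trapdoor functions. *FOCS*.

Zadrozny, B., Langford, J., & Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.

## Appendix

### A. Proof of Proposition 2.8

Let $q\ge p$. Suppose two groups of $m$ bits, with biases $q$ and $p$, are shown in random order. The likelihood ratio between the two orders is $q(1-p)/(p(1-q))$ raised to the difference of the group totals. Comparing totals is therefore an optimal way to identify the order, and

$$2W_m(q,p)-1=\mathrm{TV}\big(\mathrm{Ber}(q)^m\otimes\mathrm{Ber}(p)^m,\ \mathrm{Ber}(p)^m\otimes\mathrm{Ber}(q)^m\big).\tag{8}$$

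The boundary cases follow by continuity.

By (8), $W_m$ is nondecreasing in $m$, so $\Psi_m$ is nonincreasing in $m$. Also, $W_m(q,p)$ is the expectation of a nondecreasing, nonconstant function of $\mathrm{Bin}(m,q)$. It is thus continuous and strictly increasing in $q$, which makes $\Psi_m(\epsilon,p)$ continuous in $\epsilon$.

*Part 1.* Direct calculation gives $W_1(q,p)=(1+q-p)/2$ and $W_m(q,0)=1-(1-q)^m/2$.

*Part 2.* Put $\Delta=q-p$. Pair the bits of the two groups and let each pair vote, breaking its tie fairly. Each vote is correct with probability $(1+\Delta)/2$. For odd $m$, the majority is correct with probability $\Pr(U\le\Delta)$, where $U$ is the median of $m$ independent uniform points in $[-1,1]$. Since comparing totals is optimal, $W_m(q,p)\ge\Pr(U\le\Delta)$.

The density of $U$ is $C_m(1-u^2)^{(m-1)/2}$, where log-convexity of $\Gamma$ gives

$$C_m=\frac{\Gamma(m/2+1)}{\sqrt\pi\,\Gamma((m+1)/2)}\ge\sqrt{\frac m{2\pi}}.$$

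The logarithm of the ratio of this density to the $N(0,1/m)$ density is concave in $u^2$ and nonnegative at zero. On $[0,\infty)$, the density of $U$ is therefore the larger of the two on an initial interval and the smaller afterwards. Both have mass $\frac12$ there, so $\Pr(U\le\Delta)\ge\Phi(\sqrt m\,\Delta)$.

Consequently $W_m(q,p)\le\frac12+\epsilon$ forces $\Delta\le z_\epsilon/\sqrt m$. The numerical bound follows because $z_\epsilon$ is convex, $z_0=0$ and $z_{1/4}<0.675$.

*Part 3.* One minus total variation is at most the Hellinger affinity, and the affinity is multiplicative over products. Hence (8) gives

$$1-2\epsilon\le\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^{2m}\le\Big(1-\tfrac12(\sqrt q-\sqrt p)^2\Big)^{2m}\le e^{-m(\sqrt q-\sqrt p)^2}.$$

*Part 4.* For each fixed $b\ge0$, the central limit theorem gives

$$W_m\big(p+b/\sqrt m,\,p\big)\to\Phi\Big(b/\sqrt{2p(1-p)}\Big).$$

Monotonicity in $b$ gives the stated limit. ∎
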